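# A CUBIC BARRIER: THE LOW-SMOOTHNESS MINIMAX EXPONENT FOR AVERAGE EFFECTS OF A HIDDEN TREATMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a binary treatment is seen only through two noisy measurements, the outcome must serve as a third. The error rates of the measurements are then hard to learn wherever the effect is small. We determine what this costs when the conditional effect is averaged over the population or a fixed subgroup. We assume ignorability, overlap, and conditionally independent, uniformly informative measurements, with no lower bound on the effect. In dimension $d$, let the latent nuisance functions have Hölder smoothness $\alpha<d/4$ and the observed law have smoothness $\beta\ge\alpha$. We prove that the minimax error is $n^{-(\beta+2\alpha)/(2\beta+d)+o(1)}$. For $\alpha=\beta$ this is the cube of the nonparametric regression rate, whereas the guarantee for the triply robust score is its square. The population average can be estimated polynomially faster if the effect is bounded away from zero or, when $\alpha=\beta$, if the treatment is observed. The upper bound comes from a new multiscale estimator for functionals of linear systems that may be singular.

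## 1 INTRODUCTION

Conditional average treatment effects (CATE) are often reported through their averages over a population or subgroup. Averaging removes most of the sampling noise, so accuracy is then limited by the estimation of nuisance functions.

The Latent Causal Forest (LTCF) of Anonymous (n.d.) treats the case where the treatment is hidden and only a surrogate and a proxy are recorded. It uses the triply robust score of Zhou & Tchetgen Tchetgen (2024) for both the CATE and its average. Its Lemma 3.6 bounds the distance to an oracle by products of two nuisance errors. The nuisance functions are assumed Lipschitz, so these errors are at best of order $r_n=n^{-1/(2+d)}$, and the bound is at best $r_n^2$.

With an observed treatment, higher-order corrections improve such a bound to $n^{-4/(4+d)}$ for $d\ge5$. A hidden treatment adds an obstacle. The misclassification rates are identified only through the effect of the treatment on the outcome. LTCF assumes that the outcome depends on the treatment, but does not say how strongly, and its continuous-outcome simulation has a CATE that changes sign.

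In this paper, we find the minimax exponent when the effect may be arbitrarily small. Suppose the measurements are uniformly informative, the nuisance functions and covariate density are Lipschitz, and $d\ge5$. Then **the remainder $r_n^2$ can be improved to $r_n^3$ and no further**, up to a factor $n^{o(1)}$. The lower bound holds in a randomized trial with a strictly positive effect that meets all the identification assumptions of LTCF.

More generally, for latent smoothness $\alpha<d/4$ and observed smoothness $\beta\ge\alpha$, the exponent is
$$\rho=\frac{\beta+2\alpha}{2\beta+d}.\tag{1}$$
It is below $1/2$ for every $\beta$. Thus no finite smoothness of the observed law restores the root-$n$ rate, although $\beta\ge d/4$ suffices for the population average when the effect is bounded away from zero.

### 1.1 RELATED WORK

**Hidden treatments.** Identification from auxiliary measurements goes back to Mahajan (2006) and Hu (2008). The closest work is that of Zhou & Tchetgen Tchetgen (2024) and LTCF, which give second-order remainders under outcome relevance. Guo et al. (2026) and Egami & Shin (2026) debias other models with multiple measurements. DiTraglia & García-Jimeno (2017) observed that small effects cause weak identification of misclassification rates. We know of no published minimax bound for the present model.

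**Smooth functionals.** The rate $n^{-4s/(4s+d)}$ for smoothness $s<d/4$ is familiar from integral functionals (Birgé & Massart, 1995; Tchetgen et al., 2008) and from missing-data and treatment-effect models (Robins et al., 2009; 2017). Kennedy et al. (2024) and Hou & Li (2026) study pointwise CATE estimation, and Jin & Syrgkanis (2025) study black-box nuisance estimates. We borrow the truncation of higher-order terms across resolutions from Kerkyacharian & Picard (1996) and Robins et al. (2017).

**Nonsmooth and weakly identified functionals.** Our lower bound uses the moment-matching method of Lepski et al. (1999) and Cai & Low (2011). Like Wu & Yang (2016), we exploit the poor polynomial approximation of $1/y$. Bennett et al. (2023) study functionals that remain estimable when their nuisance functions are weakly identified. Our estimator combines this theme with linearization of rational functions (Helton et al., 2006), elimination on a tree (Chou et al., 1994), multilevel telescoping (Giles, 2008), and Taylor expansion with independent replicates (Koltchinskii & Li, 2023).

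## 2 PROBLEM STATEMENT

### 2.1 SETUP

We observe $n$ independent copies of $(X,Y,A,Z)$. The covariate $X\in[0,1]^d$ has density $f$, and $Y\in[0,1]$. The surrogate $A$, proxy $Z$ and hidden treatment $A^*$ are binary. Let $e(x)=\Pr(A^*=1\mid X=x)$. Let $m_a,g_a,h_a$ be the means of $Y,A,Z$ given $A^*=a$ and $X=x$. Write $\Delta_g=g_1-g_0$, $\Delta_h=h_1-h_0$, and
$$V=(1,A,Z,AZ,Y,AY,ZY,AZY),\qquad p(x)=f(x)\,\mathbb E[V\mid X=x].$$
For binary $Y$, the vector $p$ is a linear reparametrization of the observed joint density.

The Hölder norm $\|\cdot\|_s$ is the maximum of the sup norms of derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest of these derivatives. We apply it coordinatewise, and $s=1$ means Lipschitz. Fix $c_0\in(0,1/4]$, $L\ge2$ and $0<\alpha\le\beta$.

**Assumption 2.1 (Hidden treatment model)** $Y=Y(A^*)$, the potential outcomes are independent of $A^*$ given $X$, and $Y,A,Z$ are mutually independent given $(A^*,X)$.

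**Assumption 2.2 (Overlap and informative measurements)** Everywhere, $f\ge c_0$, $c_0\le e\le1-c_0$, $\Delta_g\ge c_0$ and $|\Delta_h|\ge c_0$.

**Assumption 2.3 (Smoothness)** The functions $e,m_a,g_a,h_a$ have $\alpha$-norm at most $L$, and $\|p\|_\beta\le L$.

When $\alpha=\beta$, the condition on $p$ only asks that $f$ be as smooth as the other functions, up to a change of $L$. Let $\mathcal P$ be the class of laws satisfying these assumptions.

The CATE is $\tau=m_1-m_0$. Fix a known measurable weight $w:[0,1]^d\to[0,1]$ with $\int w>0$. Our target and minimax risk are
$$\psi=\mathbb E[w(X)\tau(X)],\qquad R_n=\inf_{\hat\psi}\sup_{P\in\mathcal P}\big\{\mathbb E_P(\hat\psi-\psi)^2\big\}^{1/2}.$$
The choice $w\equiv1$ gives the average treatment effect. An indicator gives a subgroup effect times the probability of the subgroup. Constants $c,C$ depend on neither $n$ nor $P$, and $n$ is always sufficiently large.

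### 2.2 AVERAGE EFFECTS IN REGULAR MODELS

We first record two benchmarks.

**Proposition 2.4** *Let $w\equiv1$. Suppose either that $\mathcal P$ is restricted by $|\tau|\ge c_0$, or that $A^*$ is observed and $\alpha=\beta$. Then the minimax risk is at most $Cn^{-\min\{1/2,\;4\beta/(4\beta+d)\}}$.*

The proof, in Appendix B, follows the third-order method of Kerkyacharian & Picard (1996) and Tchetgen et al. (2008).

## 3 ESTIMATION WHEN THE EFFECT MAY VANISH

### 3.1 IDENTIFICATION WITHOUT OUTCOME RELEVANCE

Let $c_{AZ},c_{AY},c_{ZY},c_{AZY}$ be the mixed central moments given $X=x$. Define
$$U=f\cdot\Big(2c_{AY},\ \frac{2c_{ZY}}{c_{AZ}},\ \frac{c_{AZY}}{c_{AZ}}\Big),\qquad \phi=\Big(2e(1-e)\Delta_g,\ \frac2{\Delta_g},\ 1-2e\Big).$$

**Lemma 3.1 (Identification)** *Under Assumptions 2.1–2.2, $U=f\tau\,\phi$ and $\phi_1\phi_2+\phi_3^2=1$. Hence $f\tau=\operatorname{sign}(U_1)\sqrt{U_1U_2+U_3^2}$.*

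This form of the classical moment solution is not differentiable at $U=0$, and there the direction $\phi$ is not identified. The next lemma replaces the square root by an average of linear systems whose solutions stay smooth through that point.

**Lemma 3.2 (Linear representation)** *There are known Hermitian matrices $H_\omega(p)$ of fixed size, affine in $p$ and continuous in $\omega\in[-\pi/2,\pi/2]$, with the following property. For every $P\in\mathcal P$ there are functions $\eta_\omega,\theta_\omega$ with $\|\eta_\omega\|_\alpha\le C$ and*
$$H_\omega(p(x))\begin{pmatrix}1\\ \eta_\omega(x)\end{pmatrix}=\begin{pmatrix}\theta_\omega(x)\\0\end{pmatrix},\qquad \frac1\pi\int_{-\pi/2}^{\pi/2}\theta_\omega(x)\,d\omega=f(x)\tau(x).$$

Both lemmas are proved in Appendix C.

### 3.2 A REGULARIZED TARGET ON A TREE

Lemma 3.2 leads to a general problem. Let $H(x)=w(x)H^0(p(x))$, where $H^0$ is a known affine map into Hermitian matrices of size $1+N$. Writing $\dagger$ for the adjoint, suppose that
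$$H=\begin{pmatrix}u_0&v^\dagger\\ v&u\end{pmatrix},\qquad H\begin{pmatrix}1\\\eta\end{pmatrix}=\begin{pmatrix}\theta\\0\end{pmatrix},\qquad\|\eta\|_\alpha\le C.\tag{2}$$
Thus $v=-u\eta$ and $\theta=u_0-\eta^\dagger u\eta$. We wish to estimate $\int\theta$. The matrix $u(x)$ may be indefinite or singular on any set.

Assume $\alpha\le d/4$, so that $\rho\le1/2$. Fix a small $\epsilon>0$ and set
$$n_0=n^{1-\epsilon},\quad b=\lceil n^\epsilon\rceil,\quad J=\Big\lceil\frac1{\alpha\epsilon}\Big\rceil,\quad \ell_j=b^{-j},\quad\sigma_j=n_0^{-\rho}\ell_j^{-2\alpha},\quad t_j=n^\epsilon\sigma_j .$$
For $0\le j\le J$, level $j$ of the tree is the partition of $[0,1]^d$ into cubes of side $\ell_j$. The depth $J$ does not grow with $n$.

For a cube $Q$, let $\mathcal X_Q$ be the space of pairs $(a,q)$, where $a\in\mathbb C$ and $q$ is a $\mathbb C^N$-valued polynomial of degree less than $\alpha$. Its squared norm is $|a|^2+\operatorname{avg}_Q|q|^2$, and we use orthonormal coordinates with $a$ first. Let $Eq=(0,q)$ and define
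$$\mathcal R_t(S)=S-SE(E^\dagger SE+itI)^{-1}E^\dagger S .$$

At level $J$, let $S_Q$ be the matrix of the form $\operatorname{avg}_Q\,(a,q)^\dagger H(a,q)$. At level $j<J$, let
$$S_Q=b^{-d}\sum_{Q'\text{ child of }Q}I_{Q'}^\dagger\,\mathcal R_{t_{j+1}}(S_{Q'})\,I_{Q'},\tag{3}$$
where $I_{Q'}:\mathcal X_Q\to\mathcal X_{Q'}$ is restriction. The regularized target $\Psi$ is the top-left entry of the matrix at the root.

**Lemma 3.3** *Under (2), the recursion is well defined and:*

*(i) $|\Psi-\int\theta|\le Ct_0b^{2\alpha}$.*

*(ii) For $Q$ at level $j\ge1$, the map $\mathcal R_{t_j}$ is holomorphic within operator-norm distance $t_j/2$ of $S_Q$. Within distance $t_j/4$, $\|D^k\mathcal R_{t_j}\|\le C_kt_j^{1-k}$ for every $k\ge1$.*

The proof is in Appendix D. Each step of (3) is thus smooth on the scale $t_j$, while its input will be known to the finer accuracy $\sigma_j$.

### 3.3 LEARNING THE LOCAL MATRICES

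Split the sample into folds of Poisson$(n_0)$ size, as in Appendix A. Let $\kappa=d/(4\alpha)\ge1$. The symbol $\Lambda$ denotes a factor $C(\log n)^C$ that may change between occurrences.

We call level $j$ *estimable* if there are:

- at most $\Lambda$ training folds, and an event $\Omega$ determined by them with $\Pr(\Omega^c)\le C/n$;
- for each cube $Q$ of level $j$ and each $\delta\in[\sigma_0,\sigma_j]$, a statistic $\hat S_Q(\delta)$ computed from the training folds and from the observations in $Q$ of at most $\Lambda$ further folds;

such that on $\Omega$, conditionally on the training folds,
$$\|\mathbb E\hat S_Q(\delta)-S_Q\|\le\Lambda\delta,\qquad \operatorname{sd}\{\hat S_Q(\delta)\}\le\Lambda\,\delta\,(\sigma_j/\delta)^\kappa.\tag{4}$$

The point is to carry this whole bias–variance curve up the tree. An estimate that is too noisy for one cube becomes useful after averaging over many. Averaging preserves (4) because $\sigma_j^{2\kappa}$ is proportional to $1/|Q|$.

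To pass through $\mathcal R=\mathcal R_{t_j}$, let $\tilde S$ be the coordinatewise median of $\lceil\log^2n\rceil$ replicates of $\hat S_Q(\sigma_j)$. Given $\delta$, put $M=\lfloor\log_2(\sigma_j/\delta)\rfloor$ and
$$W_0=\hat S_Q(\sigma_j)-\tilde S,\qquad W_l=\hat S_Q(2^{-l}\sigma_j)-\hat S_Q(2^{1-l}\sigma_j)\quad(1\le l\le M).$$
For a large constant $K$, compute $K$ replicates $W^{(1)},\dots,W^{(K)}$ of this sequence on fresh folds. Estimate $\mathcal R(S_Q)$ by
$$\mathcal R(\tilde S)+\sum_{k=1}^K\frac1{k!}\sum_{l_1+\dots+l_k\le M}D^k\mathcal R(\tilde S)\big[W^{(1)}_{l_1},\dots,W^{(k)}_{l_k}\big],\tag{5}$$
or by zero if this is undefined. Then substitute (5) into (3).

**Lemma 3.4** *Suppose (2) holds, $f\le L$ and $\|p\|_\beta\le L$. Then level $J$ is estimable. If level $j\ge1$ is estimable, so is level $j-1$.*

### 3.4 THEORETICAL ANALYSIS

The last two lemmas give a result that does not refer to treatments.

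**Theorem 3.5 (Possibly singular linear systems)** *Let $0<\alpha\le d/4$ and $\beta>0$. Let $V$ be any bounded observed vector, with $f\le L$ and $\|f\,\mathbb E[V\mid X=\cdot]\|_\beta\le L$. For every $\epsilon'>0$, some estimator of $\int\theta$ has root mean squared error at most $Cn^{-\rho+\epsilon'}$, uniformly over such laws satisfying (2). The constant depends on $H^0$ only through its size and a bound on its coefficients.*

Lemma 3.4 and Theorem 3.5 are proved in Appendix E. For a hidden treatment, this exponent cannot be improved.

**Theorem 3.6 (Minimax exponent)** *Suppose Assumptions 2.1–2.3 hold with $0<\alpha<d/4$ and $\beta\ge\alpha$. For every $\epsilon'>0$,*
$$c\,n^{-\frac{\beta+2\alpha}{2\beta+d}}(\log n)^{-3-4\alpha}\ \le\ R_n\ \le\ C\,n^{-\frac{\beta+2\alpha}{2\beta+d}+\epsilon'}.$$
*The lower bound already holds over laws with binary $Y$, $f\equiv1$, $e\equiv1/2$, a known law of $(X,A,Z)$, and $\tau\ge c\,n^{-\beta/(2\beta+d)}(\log n)^{-2}$ everywhere.*

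The proof is in Appendix F. The exponent is strictly smaller than that of Proposition 2.4. Indeed $\rho<1/2$, and for $\beta<d/4$ we have $\rho\le3\beta/(2\beta+d)<4\beta/(4\beta+d)$.

The theorem also limits comparisons with an oracle. At the true nuisance functions, the LTCF score is uniformly bounded over $\mathcal P$, so its weighted sample mean has error $O(n^{-1/2})$. No feasible estimator can therefore stay uniformly within $o\{n^{-\rho}(\log n)^{-3-4\alpha}\}$ of that mean in root mean square.

## 4 EXAMPLES

### 4.1 A HARD FAMILY

Take $f\equiv1$ and $e\equiv1/2$. For a function $y(x)\ge1$ and small numbers $t,\gamma>0$, set
$$\tau=t\sqrt{y^2-\gamma^2},\qquad\Delta_g=\frac12\sqrt{\frac{y+\gamma}{y-\gamma}},\qquad\Delta_h=\frac12\sqrt{\frac{y-\gamma}{y+\gamma}}.\tag{6}$$
Let $Y$ be binary, with $(m_a,g_a,h_a)=\frac12+(a-\frac12)(\tau,\Delta_g,\Delta_h)$. Code $(Y,A,Z)$ as signs $(s_Y,s_A,s_Z)$. Their probability given $X=x$ is
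$$\frac18\Big[1+\frac14s_As_Z+\frac t2s_Y\big\{y(x)(s_A+s_Z)+\gamma(s_A-s_Z)\big\}\Big].\tag{7}$$
The CATE is twice the geometric mean of the two naive effects $\tau\Delta_g$ and $\tau\Delta_h$, obtained by treating $A$ or $Z$ as the treatment.

The observed law is affine in $y$, but $\tau\approx ty-t\gamma^2/(2y)$. Suppose $\alpha=\beta$, and let $y$ oscillate at the finest scale that regression can resolve. Up to logarithms, smoothness allows both $t$ and $\gamma$ to equal the regression rate. The data then reveal only low moments of $y$, and these do not determine $\int1/y$. The resulting uncertainty $t\gamma^2$ is the cube of the regression rate.

### 4.2 LIPSCHITZ NUISANCE FUNCTIONS

Table 1 takes $\alpha=1$, as in LTCF. For $\beta=1$, a product of two optimal nuisance errors has exponent $2/(d+2)$.

*Table 1: Error exponents for the average treatment effect. Larger is better.*

| $d$ | $\beta$ | Effect may vanish (exact) | Effect bounded away from zero (attainable) |
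|---|---|---|---|
| 5 | 1 | 3/7 | 4/9 |
| 10 | 1 | 1/4 | 2/7 |
| 20 | 1 | 3/22 | 1/6 |
| 8 | 2 | 1/3 | 1/2 |
| 20 | 5 | 7/30 | 1/2 |

## 5 DISCUSSION

Below smoothness $d/4$, the hardest hidden-treatment problems are those with small effects. Their difficulty depends on the smoothness of the latent error rates, even when the observed law is much smoother.

The bounds match in the exponent only. The estimator needs known smoothness and has large constants, so it establishes attainability and is not a practical proposal. Our upper bound also requires a smooth covariate density and uniformly informative measurements, which LTCF does not assume. The lower bound remains valid when these requirements are dropped.

We have not determined the rate for pointwise estimation of a CATE that is smoother than the nuisance functions. Nor have we determined the transition as a lower bound on $|\tau|$ grows from the regression rate to a constant.

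## A FOLDS AND PROJECTION ESTIMATES

Draw independent Poisson$(n_0)$ fold sizes with total mean at most $n/2$. The sample runs out with probability at most $\exp(-cn)$. Our final estimators are clipped to a bounded interval containing the target, so this event is negligible. We may therefore treat the folds as independent Poisson processes. In particular, observations in disjoint cubes are independent.

For a bounded function $\varphi$, the statistic
$$\frac1{n_0|Q|}\sum_{X_i\in Q}\varphi(X_i)V_i,\tag{8}$$
computed on one fold, has mean $\operatorname{avg}_Q(\varphi p)$ and variance at most $C/(n_0|Q|)$.

Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree less than $s$ on cubes of side $\ell$. Taylor's theorem gives $\|\varphi-\Pi\varphi\|_\infty\le C\ell^s\|\varphi\|_s$.

For $s=\beta$, estimating the coefficients by (8) gives a *projection estimate* $\hat p$. It has mean $\Pi p$ and satisfies $\mathbb E\sup_Q|\hat p-\Pi p|^2\le C/(n_0\ell^d)$ on each cube. If $n_0\ell^d\ge n^c$, Bernstein's inequality and a union bound give
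$$\|\hat p-p\|_\infty\le C\ell^\beta+(n_0\ell^d)^{-1/2}\log n\tag{9}$$
with probability at least $1-1/n$.

## B PROOF OF PROPOSITION 2.4

In both cases $\psi=\int\Theta(p)$, where $\Theta$ is smooth near a fixed compact set containing the range of $p$. In the first case this follows from Lemma 3.1. In the second, use $V=(1,A^*,Y,A^*Y)$ and
$$\Theta(p)=p_1\{p_4/p_2-(p_3-p_4)/(p_1-p_2)\}.$$
Extend $\Theta$ to a function with bounded derivatives.

Lowering $\beta$ if necessary, assume $\beta\le d/4$. Put $\delta=n^{-4\beta/(4\beta+d)}$ and choose dyadic side lengths with
$$\ell_1^\beta\asymp\delta^{1/4},\qquad\ell_2^\beta\asymp\delta^{1/2},\qquad\ell_3^\beta\asymp\delta^{3/8}.$$
Use four folds with $n_0=n/8$. Let $\hat p$ be the projection estimate at side $\ell_1$ from the first fold, and put $\Delta=p-\hat p$. Condition on this fold and on (9), so that $\|\Delta\|_\infty\le C\ell_1^\beta$. With $T_k=D^k\Theta(\hat p)/k!$,
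$$\psi=\int\Theta(\hat p)+\sum_{k=1}^3\int T_k[\Delta^{\otimes k}]+O(\delta).$$
The linear term has an unbiased estimate with variance $O(1/n)=O(\delta^2)$.

For $k=2,3$, let $\Pi$ be the projection at side $\ell_k$. Then
$$\int T_k[\Delta^{\otimes k}]-\int T_k[(\Pi\Delta)^{\otimes k}]=k\int T_k[\Delta^{\otimes(k-1)},\Delta-\Pi\Delta]+O(\ell_1^{(k-2)\beta}\ell_k^{2\beta}).$$
Rescale a cube of side $\ell_1$ to unit size. By Taylor's theorem and equivalence of norms on polynomials, $\Delta$ then has $\beta$-norm $O(\ell_1^\beta)$, and $T_k$ has bounded $\beta$-norm. Hence $T_k[\Delta^{\otimes(k-1)},\cdot]$ is within $C\ell_1^{(k-2)\beta}\ell_k^\beta$ of its projection. By orthogonality, the displayed difference is $O(\ell_1^{(k-2)\beta}\ell_k^{2\beta})=O(\delta)$.

Finally, estimate the $k$ factors $\Pi\Delta$ from $k$ different folds. The resulting estimate is unbiased. On one cube its variance is at most $C\sum_{i=1}^k(n\ell_k^d)^{-i}$. Averaging over cubes gives variance at most $C(n^{-1}+n^{-k}\ell_k^{-(k-1)d})$. The last term has order $\delta^2$ for $k=2$ and $\delta^3$ for $k=3$. ∎

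## C PROOFS OF LEMMAS 3.1 AND 3.2

**Lemma 3.1.** Conditional independence gives
$$c_{AZ}=e(1-e)\Delta_g\Delta_h,\quad c_{AY}=e(1-e)\Delta_g\tau,\quad c_{ZY}=e(1-e)\Delta_h\tau,\quad c_{AZY}=(1-2e)\tau c_{AZ}.$$
Substitute these into $U$, and use $4e(1-e)+(1-2e)^2=1$ and $\phi_1>0$. ∎

**Lemma 3.2.** *Removing the square root.* Define the linear form
$$\lambda_\omega(z)=z_1\sin^2\omega-2iz_3\sin\omega\cos\omega+z_2\cos^2\omega,$$
and put $\chi=\lambda_\omega(\phi)$. Then $\operatorname{Re}\chi\ge\min(\phi_1,\phi_2)\ge c$. Substituting $s=\tan\omega$ gives
$$\int_{-\pi/2}^{\pi/2}\frac{d\omega}\chi=\int_{\mathbb R}\frac{ds}{\phi_1s^2-2i\phi_3s+\phi_2}=\pi.\tag{10}$$
Indeed, the poles are $i(\phi_3\pm1)/\phi_1$. Exactly one lies in the upper half-plane, and its residue is $1/(2i)$.

Let $\vartheta=f\tau/\chi$ and
$$F_\omega=\begin{pmatrix}0&U_1&U_3\\U_2&-\lambda_\omega(U)&0\\U_3&0&-\lambda_\omega(U)\end{pmatrix},\quad x_R=\begin{pmatrix}1\\\phi_2/\chi\\\phi_3/\chi\end{pmatrix},\quad x_L=\begin{pmatrix}1\\\phi_1/\chi\\\phi_3/\chi\end{pmatrix}.$$
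By Lemma 3.1, $F_\omega x_R=F_\omega^\top x_L=(\vartheta,0,0)^\top$. Both $x_R$ and $x_L$ have bounded $\alpha$-norm.

*Making the system affine.* The coordinates of $U$ are rational in $p$. Their denominators are products of the polynomials $f$ and $f^2c_{AZ}$. Let $\mathcal O$ be the open set on which both are nonzero. The values $p(x)$ lie in a fixed compact subset of $\mathcal O$.

Call a matrix function *realizable* if it equals $BD(p)^{-1}B'$ on $\mathcal O$, with $B,B'$ constant and $D$ affine and invertible there. We use four facts:

- An affine $F$ is the top-right block of $\begin{pmatrix}I&-F\\0&I\end{pmatrix}^{-1}$.
- Sums are realized by block-diagonal matrices.
- Products are realized by $\begin{pmatrix}D_1&-B_1'B_2\\0&D_2\end{pmatrix}$.
- If $F=BD^{-1}B'$ is invertible on $\mathcal O$, then $F^{-1}$ is the top-left block of $\begin{pmatrix}0&B\\B'&-D\end{pmatrix}^{-1}$.

The matrix $F_\omega$ is a combination of fixed rational matrices with trigonometric coefficients. Hence $F_\omega=B_\omega D(p)^{-1}B'$, with $B_\omega$ continuous in $\omega$. Put
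$$G=\begin{pmatrix}0&B_\omega\\B'&-D\end{pmatrix},\quad \binom1{\zeta_R}=\binom{x_R}{D^{-1}B'x_R},\quad\binom1{\zeta_L}=\binom{x_L}{D^{-\top}B_\omega^\top x_L}.$$
Then $G$ is affine in $p$, and $G\binom1{\zeta_R}=G^\top\binom1{\zeta_L}=\binom\vartheta0$. Since $D^{-1}$ is smooth on $\mathcal O$ and $\beta\ge\alpha$, both $\zeta_R$ and $\zeta_L$ have bounded $\alpha$-norm.

*Making it Hermitian.* Separate the first row and column as $G=\begin{pmatrix}0&a^\top\\a'&G_1\end{pmatrix}$, and set
$$H_\omega=\frac12\begin{pmatrix}0&a^\top&a'^\dagger\\\bar a&0&G_1^\dagger\\a'&G_1&0\end{pmatrix},\qquad\eta_\omega=(\zeta_R,\bar\zeta_L),\qquad\theta_\omega=\operatorname{Re}\vartheta.$$
Multiplication verifies the linear system, and (10) gives the integral identity. ∎

## D PROOF OF LEMMA 3.3

Fix $Q$ at level $j$ and normalize Lebesgue measure on $Q$. For $\max(j,1)\le k\le J$, let $z_k$ range over the $\mathbb C^N$-valued piecewise polynomials of degree less than $\alpha$ on the level-$k$ cubes in $Q$. Let $\Pi_k$ be the projection onto that space. Put
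$$\|z\|^2=\sum_k\|z_k\|_{L^2}^2,\qquad\Phi z=\sum_k\ell_k^\alpha z_k,\qquad T=\Phi^\dagger u\Phi .$$
Then $\|\Phi\|\le C$ and $T$ is self-adjoint. Consider the sesquilinear form
$$\mathcal B_Q[(a,q),z]=\operatorname{avg}_Q\,(a,q+\Phi z)^\dagger H(a,q+\Phi z)+it_0\|z\|^2 .$$

**The recursion is block elimination.** We claim that taking the Schur complement over all $z_k$ with $k>j$ leaves
$$S_Q[(a,q+\ell_j^\alpha z_j)]+it_0\|z_j\|^2,$$
where $S[x]=x^\dagger Sx$ and $z_0=0$. At level $J$ this is the definition of $S_Q$.

Since $t_j=t_0\ell_j^{-2\alpha}$, eliminating $z_j$ as well leaves $\mathcal R_{t_j}(S_Q)$. The form of a parent cube, apart from its own variable, is the average of its children's forms, and the children have separate variables. This gives (3) and proves the claim by induction.

Every eliminated block is invertible, because its imaginary part is positive definite. A value of the Schur complement is a value of $\mathcal B_Q$, so $\operatorname{Im}S_Q\ge0$. Consequently $\mathcal G=(E^\dagger S_QE+it_jI)^{-1}$ satisfies $\|\mathcal G\|\le1/t_j$.

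**Part (i).** At the root,
$$\Psi=\int u_0-\big\langle\Phi^\dagger v,(T+it_0)^{-1}\Phi^\dagger v\big\rangle.$$
Let $z_k^\circ=\ell_k^{-\alpha}(\Pi_k-\Pi_{k-1})\eta$, with $\Pi_0=0$. Then
$$\|z^\circ\|\le Cb^\alpha,\qquad\|\eta-\Phi z^\circ\|_\infty\le C\ell_J^\alpha\le C/n .$$
Therefore $\Phi^\dagger v=-Tz^\circ+O(1/n)$ and $\langle z^\circ,Tz^\circ\rangle=\int\eta^\dagger u\eta+O(1/n)$.

For real $s$,
$$\Big|\frac{s^2}{s+it_0}-s\Big|\le t_0,\qquad\Big|\frac s{s+it_0}\Big|\le1,\qquad\Big|\frac1{s+it_0}\Big|\le\frac1{t_0}.\tag{11}$$
The spectral theorem and $t_0\ge n^{-1/2}$ now give
$$\Big|\Psi-\int\theta\Big|\le C\Big(t_0b^{2\alpha}+\frac{b^\alpha}n+\frac1{n^2t_0}\Big)\le Ct_0b^{2\alpha}.$$

**Part (ii).** Write $S=S_Q$ and $t=t_j$. We first show that
$$\|\mathcal GE^\dagger S\|+\|SE\mathcal G\|\le C.\tag{12}$$
On vectors $(0,q)$ the first operator acts as $I-it\mathcal G$, which has norm at most 2.

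Next take $x=(1,\Pi_j\eta)$, which has bounded norm. The eliminated variables solve
$$(T+it_0)z=-\Phi^\dagger(v+u\Pi_j\eta)=\Phi^\dagger u(\eta-\Pi_j\eta)=Tz^\circ+O(1/n),$$
where now $z_j^\circ=0$ and the $z_k^\circ$ for $k>j$ are as above. By (11), $\|z\|\le Cb^\alpha$.

Block elimination also gives $\mathcal GE^\dagger Sx=-\ell_j^\alpha z_j$. Its norm is at most $C(\ell_jb)^\alpha\le C$, because $j\ge1$. Since $(1,0)=x-(0,\Pi_j\eta)$, the first term of (12) is bounded. Replacing $i$ by $-i$ replaces $S$ and $\mathcal G$ by their adjoints, so the same argument bounds the second term.

Let $\Gamma=E\mathcal GE^\dagger$ and $P_t=EE^\dagger/(it)$. The Woodbury identity gives
$$(I+P_tS)^{-1}=I-\Gamma S,\qquad(I+SP_t)^{-1}=I-S\Gamma,\qquad(I+P_tS)^{-1}P_t=\Gamma,$$
and $\mathcal R_t(S)=S(I+P_tS)^{-1}=(I+SP_t)^{-1}S$. Hence
$$\mathcal R_t(S+\Delta)-\mathcal R_t(S)=(I-S\Gamma)\,\Delta\,(I+\Gamma\Delta)^{-1}(I-\Gamma S).$$
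By (12) and $\|\Gamma\|\le1/t$, the right side is holomorphic and bounded by $Ct$ for $\|\Delta\|\le t/2$. Cauchy's estimates give the derivative bounds. ∎

## E PROOFS OF LEMMA 3.4 AND THEOREM 3.5

**The finest level.** Put $r=n_0^{-\beta/(2\beta+d)}$. By (9), one training fold gives $\hat p$ with $\|\hat p-p\|_\infty\le\Lambda r$ on an event of probability at least $1-1/n$. The entries of $S_Q$ are averages of affine functions of $p$ with known bounded coefficients.

For $\delta\ge r$, substitute $\hat p$. The bias is at most $\Lambda\delta$ and the conditional variance is zero.

For $\delta<r$, use (8). The bias is zero and the variance is at most $C/(n_0\ell_J^d)$. Definition (1) gives $\sigma_0^{2\kappa}=r^{2\kappa-2}/n_0$. As $\kappa\ge1$,
$$\delta^2(\sigma_J/\delta)^{2\kappa}=\frac{(r/\delta)^{2\kappa-2}}{n_0\ell_J^d}\ge\frac1{n_0\ell_J^d}.$$
Thus (4) holds at level $J$.

**The nonlinear step.** Assume level $j$ is estimable, and write $\sigma=\sigma_j$ and $t=t_j$. By Chebyshev's inequality, each real coordinate of $\hat S_Q(\sigma)$ is within $\Lambda\sigma$ of its target with probability at least $3/4$. By Hoeffding's inequality, its median fails to be so with probability at most $\exp(-\log^2n/8)$.

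There are polynomially many cubes. We add the folds used for the medians to the training folds, and shrink $\Omega$ so that $\|\tilde S-S_Q\|\le\Lambda\sigma$ for all $Q$. This distance is less than $t/4$, so Lemma 3.3(ii) applies at $\tilde S$.

By (4),
$$\|\mathbb EW_l\|\le\Lambda\sigma2^{-l},\qquad(\mathbb E\|W_l\|^2)^{1/2}\le\Lambda\sigma2^{(\kappa-1)l}.$$
The arguments of each multilinear term in (5) are independent. Its root mean square is therefore at most
$$\Lambda t^{1-k}\sigma^k2^{(\kappa-1)(l_1+\dots+l_k)}\le\Lambda\sigma2^{(\kappa-1)M}\le\Lambda\delta(\sigma/\delta)^\kappa.$$
Since $M=O(\log n)$, there are at most $\Lambda$ terms. This proves the variance bound for (5).

For the bias, let $\bar S=\mathbb E\hat S_Q(2^{-M}\sigma)$. If the inner sum in (5) ran over all $l_1,\dots,l_k\le M$, its mean would telescope. The mean of (5) would then be the degree-$K$ Taylor polynomial of $\mathcal R$ at $\tilde S$, evaluated at $\bar S$. There are three errors:

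1. Each omitted term has mean at most $\Lambda t^{1-k}\sigma^k2^{-M}\le\Lambda\delta$, and there are at most $\Lambda$ such terms.
2. The Taylor remainder is at most $\Lambda t^{-K}\sigma^{K+1}=\Lambda\sigma n^{-\epsilon K}$. Since $\sigma_J/\sigma_0$ is polynomial in $n$, a constant $K$ makes this at most $\Lambda\sigma_0\le\Lambda\delta$.
3. The first-derivative bound gives $\|\mathcal R(\bar S)-\mathcal R(S_Q)\|\le C\|\bar S-S_Q\|\le\Lambda\delta$.

So (5) estimates $\mathcal R(S_Q)$ with the bounds (4), using at most $\Lambda$ folds.

**The averaging step.** The restriction maps in (3) have bounded norm, by equivalence of norms on polynomials. Given the training folds, the estimates for different children are independent. Up to constants, (3) therefore preserves the bias and divides the variance by $b^d$. Since $\sigma_{j-1}^{2\kappa}=b^{-d}\sigma_j^{2\kappa}$ and $\sigma_{j-1}\le\sigma_j$, level $j-1$ is estimable. This proves Lemma 3.4. ∎

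**Theorem 3.5.** The depth is constant, so level 0 is estimable with $\Lambda$ folds. This is fewer than the $\lfloor n^\epsilon/2\rfloor$ available. Take $\delta=\sigma_0$ at the root and clip the real part of the top-left entry. By (4) and Lemma 3.3(i), its root mean squared error is at most
$$\Lambda\sigma_0+Ct_0b^{2\alpha}+Cn^{-1/2}\le Cn^{-\rho+\epsilon(\rho+1+2\alpha)}.$$
Choose $\epsilon$ small enough. ∎

## F PROOF OF THEOREM 3.6

**Upper bound.** For each $\omega$, Lemma 3.2 and Theorem 3.5 give an estimate of $\int w\theta_\omega$. The estimates are measurable in $\omega$, and their error bound is uniform in $\omega$. Average them over $\omega$ and apply Minkowski's inequality.

**The family for the lower bound.** For a small constant $c_1\le1/2$, put
$$k=\lceil\log n\rceil,\qquad\ell=\lceil n^{1/(2\beta+d)}\rceil^{-1},\qquad t=c_1\ell^\beta/k^2,\qquad\gamma=c_1(\ell/k^2)^\alpha .$$
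Let $B$ be a smooth $[0,1]$-valued function, compactly supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Partition $[0,1]^d$ into cubes $Q$ of side $\ell$, and let $B_Q$ be $B$ rescaled to $Q$. Use the family (6) with
$$y=1+\sum_Q\xi_QB_Q,\qquad0\le\xi_Q\le k^2.$$

We have $\|ty\|_\beta\le Cc_1$, so (7) gives $\|p\|_\beta\le L$ for small $c_1$.

Each of $\Delta_g-\frac12$, $\Delta_h-\frac12$ and $\t-y$, where $\t=\tau/t$, has the form $\gamma\varphi(y)$. Here $\varphi$ and its derivatives are bounded on $[1,\infty)$, uniformly in $\gamma\le1/2$. By the chain rule, the order-$l$ derivatives of $\varphi(y(x))$ are $O\{(k^2/\ell)^l\}$. Thus $\|\gamma\varphi(y)\|_\alpha\le C\gamma(k^2/\ell)^\alpha=Cc_1$.

Also $\Delta_g,\Delta_h\in[1/4,1]$ and $t/2\le\tau\le1$. Every such law therefore belongs to $\mathcal P$ and has the additional properties listed in the theorem.

**Two priors.** For $0\le j\le k$, let
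$$a_j=\frac{(k!)^2}{\prod_{0\le l\le k,\ l\ne j}(l^2-j^2)}.$$
Partial fractions give, for $s\ge0$,
$$\sum_{j=0}^k\frac{a_j}{1+sj^2}=\prod_{j=1}^k\frac{sj^2}{1+sj^2}.\tag{13}$$
The right side is $O(s^k)$ at zero, so $\sum_ja_jj^{2l}=0$ for $0\le l<k$. Moreover $a_0=1$, and $|a_j|=2(k!)^2/\{(k-j)!(k+j)!\}\le2$ for $j\ge1$.

Consider the signed measure with mass $a_j$ at $j^2$. Its positive and negative parts have the same mass, which is at most $2k$. Normalize them to probability measures $\nu_+$ and $\nu_-$. Their moments of order less than $k$ agree.

By (13), $\int(1+s\xi)^{-1}d(\nu_+-\nu_-)$ is nonnegative for every $s\ge0$. At $s=1$ it is at least $1/(8k)$, because $\prod_{j\ge1}j^2/(1+j^2)=\pi/\sinh\pi>1/4$. Under prior $\pm$, draw the $\xi_Q$ independently from $\nu_\pm$.

**Separation.** Uniformly in $x$,
$$\tau=ty-\frac{t\gamma^2}{2y}+O(t\gamma^4).$$
The first term has the same mean under both priors. Let $D_\ell$ be the union of the central subcubes of side $\ell/2$. Then $\int_{D_\ell}w\to2^{-d}\int w>0$, as follows by approximating $w$ in $L^1$ by continuous functions. Since $k\gamma^2\to0$,
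$$\mathbb E_-\psi-\mathbb E_+\psi\ge\frac{t\gamma^2}{16k}\int_{D_\ell}w-Ct\gamma^4\ge\delta_n:=\frac{c\,t\gamma^2}k .$$

Under either prior, $\psi$ is a sum of $\ell^{-d}$ independent terms, each bounded by $2tk^2\ell^d$. Its standard deviation is at most $2tk^2\ell^{d/2}$. This is $o(\delta_n)$ because $d/2>2\alpha$.

**Indistinguishability.** Condition on the covariates. Under each prior, the data in different cubes are then independent. Let $P_0$ be the law with $y\equiv1$. By (7), an observation in $Q$ has likelihood ratio $1+\xi_QG_i$ relative to $P_0$, where $\mathbb E_0G_i=0$ and $|G_i|\le2t$.

Suppose $Q$ contains $N_Q$ observations. The difference between its two mixture likelihood ratios is
$$\sum_{I:\,|I|\ge k}\Big\{\int\xi^{|I|}\,d(\nu_+-\nu_-)\Big\}\prod_{i\in I}G_i,$$
where $I$ ranges over subsets of these observations. The products are orthogonal under $P_0$, so the second moment is at most
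$$\sum_{l\ge k}\binom{N_Q}l(2tk^2)^{2l}.$$

Now $\mathbb E\binom{N_Q}l\le(n\ell^d)^l/l!$ and $4n\ell^dt^2k^4\le4c_1^2\le1$. After averaging over the covariates, the second moment is at most $\sum_{l\ge k}1/l!\le2/k!$. By Cauchy–Schwarz and subadditivity over cubes, the total variation distance between the two sample laws is at most
$$\ell^{-d}(2/k!)^{1/2}\longrightarrow0 .$$

Given any estimator, test between the priors by comparing it with $(\mathbb E_+\psi+\mathbb E_-\psi)/2$. Under one of the priors, this test errs with probability at least $1/2-o(1)$. By the concentration of $\psi$, it follows that $|\hat\psi-\psi|\ge\delta_n/4$ with probability at least $1/2-o(1)$ under that prior. Therefore
$$R_n\ge c\,\delta_n\ge c\,\ell^{\beta+2\alpha}k^{-3-4\alpha},$$
which is the stated bound. ∎
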